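# Signed Quadratic Weighted Automata: Lower Bounds for Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic weighted automaton (QWA) with $d$ states defines a distribution $p=r^2$ on strings, where the root $r$ is a rational series of rank at most $d$. The spectral algorithm of Bailly (2011) estimates $p$ under the assumption $r\ge0$. We measure what is lost without this assumption. Estimating $p$ within a small constant $\ell_1$ error has statistical query complexity $\exp(\Omega(d^2))$ over an alphabet of at least $d$ letters, and $\exp(\Omega(d^{3/2}))$ over four letters. This holds for mean length $O(d^2)$, even if the root is negative on only 1% of the mass and the learner is given at most $d$ prefixes and $d$ suffixes on which its Hankel matrix is polynomially conditioned. For nonnegative roots and for hidden Markov models, the complexity is $\exp(O(d\log d))$ when the alphabet size and the mean length are polynomial in $d$. With $d^2$ letters, our exponent is optimal up to a constant factor.

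**Keywords:** grammatical inference, density estimation, statistical queries, Born machines.

## 1. Introduction

We consider the estimation, in $\ell_1$ distance, of an unknown distribution on the strings over an alphabet of $s$ letters. Spectral methods (Bailly et al. (2009), Hsu et al. (2009)) return a weighted automaton (WA), whose values may be negative. Bailly (2011) avoids this by writing the target as $p=r^2$, where $r$ is computed by a WA with $d$ states. These models are the time-homogeneous form of Born machines (Glasser et al. (2019)).

Bailly's algorithm takes square roots of the empirical frequencies, so it estimates $|r|$. Suppose that $r\ge0$, and that one is given prefixes and suffixes on which the Hankel matrix of $r$ has the same rank as $r$. The error on the parameters is then polynomial in the size of this matrix and in the inverse of its least nonzero singular value. For a signed root, one can still treat $p$ as a WA with $d^2$ states, but this gives up both the small dimension and the conditioning of $r$.

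We show that, in the statistical query model, the conditioning of a signed root does not help, and that on large alphabets the passage from $d$ to $d^2$ cannot be avoided. The table gives the logarithm of the complexity for a small constant error, when the bound on the mean length is polynomial in $d$ and at least $Cd^2$.

| Class with $d$ states | $s=4$ | $s=d$ | $s=d^2$ |
|---|---|---|---|
| QWAs, lower bound | $\Omega(d^{3/2})$ | $\Omega(d^2)$ | $\Omega(d^2\log d)$ |
| QWAs, upper bound | $O(d^2\log d)$ | $O(d^2\log d)$ | $O(d^2\log d)$ |
| HMMs, WAs, QWAs with $r\ge0$ | $O(d\log d)$ | $O(d\log d)$ | $O(d\log d)$ |

The first row is our main result. The other rows are included to locate it, and they do not bound running time.

The closest earlier work embeds a noisy parity in a probabilistic automaton (Kearns et al. (1994), Mossel and Roch (2006)). With the arguments of Kearns (1998) and Blum et al. (1994), this gives a bound $\exp(\Omega(d))$. On large alphabets, sparse parities give $s^{\Omega(d)}$ (Feldman et al. (2018)). Giapitzakis et al. (2025) obtain a statistical dimension $d!$ for semiautomata. For alphabets of polynomial size, all these exponents are nearly linear in $d$, and the last row shows that no embedding in a probabilistic automaton can do better. The complexity of signing a given matrix so as to lower its rank is studied by Gillis et al. (2026).

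We also use noisy parities. The new point is to place the parity in the cross term of $(r_1+r_2)^2$, and to keep the supports of $r_1$ and $r_2$ disjoint up to a length of order $d^2$ when $s\ge d$. The delay comes from two cycles of coprime lengths, a classical device for unary automata (Chrobak (1986)).

Section 2 fixes the notation and section 3 states the lower bound. The automata are built in section 4 and analysed in sections 5 and 6. Section 7 gives a conditional bound on the running time of learners that see the sample itself. Section 8 contains the upper bounds, and section 9 the open questions.

## 2. Preliminaries

### 2.1. Tools

A WA over $\Sigma$ consists of an initial vector $\alpha$, a terminal vector $\beta$ and matrices $(M_x)_{x\in\Sigma}$. It computes $r(w)=\alpha^TM_w\beta$, where $M_w=M_{w_1}\cdots M_{w_\ell}$. For a string $u$, let $\dot ur(w)=r(uw)$. The *rank* of $r$ is the dimension of the *residual space* spanned by the series $\dot ur$. It is also the least number of states of a WA computing $r$. The *Hankel matrix* of $r$ on $(U,V)$ is $(r(uv))_{u\in U,v\in V}$.

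Among the distributions $p$ over $s$ letters with mean length at most $n$, we consider three classes:

- $\mathcal W(d,s,n)$, where $p$ has rank at most $d$. It contains the probabilistic automata, or HMMs, with $d$ states.
- $\mathcal Q(d,s,n)$, where $p=r^2$ for a real series $r$ of rank at most $d$.
- $\mathcal Q_+(d,s,n)$, where moreover $r\ge0$.

The Kronecker product gives $\mathcal Q(d,s,n)\subseteq\mathcal W(d^2,s,n)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.2. Statistical queries

A *statistical query* with tolerance $\tau$ is a function $g:\Sigma^*\to[-1,1]$. Its answer is any number within $\tau$ of $\mathbb E_p\,g$.

**Definition 1** *For a class $\mathcal C$ of distributions, $\mathrm{SQ}_\epsilon(\mathcal C)$ is the least $K$ for which the following holds. Some randomized algorithm makes at most $K$ adaptive queries with tolerance $1/K$ and, for every $p\in\mathcal C$ and every valid way of answering, outputs with probability at least $2/3$ a series $\hat p$ with $\|\hat p-p\|_1\le\epsilon$.*

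Neither the running time nor the form of $\hat p$ is restricted. Spectral algorithms fit this model, since they use the sample only through frequencies.

## 3. The Lower Bound

Let $\epsilon_0=1/1000$.

**Theorem 2** *Let $d\ge C$, $s\ge4$ and $0<\delta\le1$. There are a finite family of series $r_\theta$ over $s$ letters, all of the same rank $d'\le d$, and two sets $U,V$ of $d'$ strings, such that every $p_\theta=r_\theta^2$ is a distribution and:*

1. *the mean length under $p_\theta$ is at most $Cd^2/\delta$;*
2. *$p_\theta(\{w:r_\theta(w)<0\})\le\delta$;*
3. *the least singular value of the Hankel matrix of $r_\theta$ on $(U,V)$ is at least $c\,\delta^3d^{-4}$;*
4. *one has*
$$\log \mathrm{SQ}_{\epsilon_0}(\{p_\theta\})\ \ge\ c\,d^{3/2}\min(d,s)^{1/2}\log(2+s/d).$$

The learner may know the whole family, including $d'$, $U$ and $V$. Only $\theta$ is hidden.

## 4. Construction

### 4.1. Parameters

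Let $\sigma$ be the largest even integer not exceeding $s-2$, so that $\sigma\ge s/3$. We use two special letters $\triangleright,\#$ and the set $\Gamma=\{1,\dots,\sigma/2\}\times\{0,1\}$. The *bit* of a letter $(y,b)\in\Gamma$ is $b$. If one letter is left over, it is not used.

Let $h\ge0$ be the least integer such that $S:=4^h\sigma/2\ge d$. Then $2^h\le\max(1,\sqrt{8d/\sigma})$. Put
$$J=2\lfloor d/2^{h+6}\rfloor,\qquad P=(2h+1)J.$$
Let $B$ be the largest integer at most $d/8$ with $B\equiv1\pmod P$, and let $k=2\lfloor B/4\rfloor$. For $d$ large enough, one has
$$J\ge c\sqrt{d\min(d,s)},\quad P\le\frac d{16}\le B\le\frac d8,\quad \frac d{40}\le k\le\frac B2,\quad \frac Sk\ge2+\frac sd. \tag{1}$$
The last inequality follows from $S/k\ge16\max(1,s/(6d))$.

### 4.2. The clock

For an integer $\ell\ge0$, define
$$\phi(\ell)=\sum_{\substack{i,j\ge0\\ iB+jP=\ell}}2^{-j/B},\qquad \psi(\ell)=\begin{cases}1&\text{if }(\ell\bmod P)\ge P/2,\\0&\text{otherwise.}\end{cases}$$

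**Lemma 3** *The nonzero values of $\phi$ lie in $[1/2,2]$. One has $\phi(\ell)\ne0$ for $\ell\ge PB$, and $\phi(\ell)\psi(\ell)=0$ for $\ell<PB/2$.*

**Proof** Since $P$ and $B$ are coprime, the indices $j$ in the sum are congruent modulo $B$. Hence $\phi\le2$. If the sum is not empty, replacing $(i,j)$ by $(i+P,j-B)$ as often as possible gives a term with $j<B$, so $\phi\ge1/2$.

If $\ell\ge PB$, the integer $j\in[0,B)$ with $jP\equiv\ell\pmod B$ gives a term.

Finally, $iB+jP=\ell$ implies $i\equiv\ell\pmod P$. If $\psi(\ell)=1$, this forces $i\ge P/2$, and thus $\ell\ge PB/2$. ■

The series $w\mapsto\phi(|w|)$ on $\Gamma^*$ is computed by two cycles, with states $0,\dots,B-1$ and $0',\dots,(P-1)'$, and one more edge from $B-1$ to $0'$. Every edge reads every letter of $\Gamma$. The edge $(P-1)'\to0'$ has weight $2^{-1/B}$, and the others have weight $1$. The states $0$ and $0'$ are initial, and $0'$ is terminal.

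As in the proof above, the paths reading a given string between two given states have total weight at most $2$. This also holds for the paths from the two initial states, taken together, to a given state.

### 4.3. The parity

Cut $w\in\Gamma^*$ into blocks of $2h+1$ letters, numbered from $0$. The *class* of a block is its number modulo $J$. The *address* of a block $(y_{-h},b_{-h})\cdots(y_h,b_h)$ is
$$a=(b_{-h}\cdots b_{-1},\ y_0,\ b_1\cdots b_h).$$
There are $S$ addresses.

The hidden parameter is a table $\theta\in\{-1,1\}^{J\times S}$. A block with class $t$ and address $a$ has sign $(-1)^{b_0}\theta_{t,a}$. An unfinished last block has sign $1$ if its middle letter is missing. Otherwise its missing bits are taken to be $0$. Let $\chi_\theta(w)$ be the product of the signs of the blocks of $w$, and set $\chi_\theta=0$ outside $\Gamma^*$.

Storing an address would take $S$ states per class. The following automaton stores the first half of it and guesses the second half.

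**Lemma 4** *The series $\psi(|w|)\chi_\theta(w)$ is computed by a WA with at most $2^{h+2}J\le d/8$ states and one initial state. Its weights lie in $\{-1,0,1\}$, and their absolute values do not depend on $\theta$. From any state, a string labels at most one path to any given state, and at most one path to the set of terminal states.*

**Proof** For each class $t$, take states $(t,u)$ for the bit strings with $0\le|u|\le h$, and $[t,v]$ for those with $1\le|v|\le h$. Identify $[t,\varepsilon]$ with $(t+1,\varepsilon)$. The initial state is $(0,\varepsilon)$. On the letter $(y,b)$, the transitions are:

- $(t,u)\to(t,ub)$ with weight $1$, if $|u|<h$;
- $(t,u)\to[t,v]$ with weight $(-1)^b\theta_{t,(u,y,v)}$, for every $v\in\{0,1\}^h$, if $|u|=h$;
- $[t,bv]\to[t,v]$ with weight $1$.

Each state determines the number of letters read modulo $P$, hence the value of $\psi$. Give terminal weight $1$ to the states $(t,u)$ and $[t,0\cdots0]$ at which $\psi=1$, and $0$ to the others.

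Every guessed bit is fixed by a later letter or by the last state of the path. On a path to a terminal state, the unread guessed bits are $0$. This proves the uniqueness of paths, and the accepting path has weight $\chi_\theta(w)$. ■

### 4.4. Prefixes and suffixes

Put
$$L=100PB/\delta,\qquad z=1-1/L,\qquad \gamma^2=\delta/(100d).$$
Take the disjoint union of the two automata above. Multiply the terminal weights of the second by $1/4$, and all transition weights by $\sqrt{z/\sigma}$. Call the result $(\alpha,(M_x),\beta)$ and number its states $1,\dots,d_1$. One has $d_1\le5d/16$ and, for $w\in\Gamma^\ell$,
$$\alpha^TM_w\beta=(z/\sigma)^{\ell/2}\Big(\phi(\ell)+\tfrac14\psi(\ell)\chi_\theta(w)\Big). \tag{2}$$

Now add states $\iota_0,\dots,\iota_{d_1}$ and $o_0,\dots,o_{d_1}$. Give $\iota_0$ initial weight $\gamma$ and $o_0$ terminal weight $\gamma$. For $1\le i\le d_1$, add the following transitions of weight $1$:
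$$\iota_{i-1}\xrightarrow{\ \triangleright\ }\iota_i\xrightarrow{\ \#\ }i\xrightarrow{\ \#\ }o_i\xrightarrow{\ \triangleright\ }o_{i-1}.$$
The automaton now has $d'=3d_1+2\le d$ states. Let $\tilde r_\theta$ be its series, $Z=\sum_w\tilde r_\theta(w)^2$, and $r_\theta=\tilde r_\theta/\sqrt Z$.

Let $U$ consist of $\varepsilon$, of $\triangleright\#\#\triangleright$, and of the strings $\triangleright^i$, $\triangleright^i\#$, $\triangleright^i\#\#$ for $1\le i\le d_1$. Let $V$ consist of their mirror images.

## 5. Properties of the Targets

### 5.1. Probabilities

If the first block of $w\in\Gamma^*$ is complete, let $w'$ be obtained by flipping the bit of its middle letter. Then $\chi_\theta(w')=-\chi_\theta(w)$.

**Proposition 5** *The number $Z$ does not depend on $\theta$, and $L/5\le Z\le6L$. One has*
$$p_\theta=\bar p+\nu\chi_\theta,$$
*where $\bar p$ is a distribution, $0\le\nu\le\frac45\bar p$, and neither depends on $\theta$. The function $\nu$ is supported on the strings of $\Gamma^*$ of length at least $PB/2$, and its total mass $\mu$ is at least $1/50$. Items 1 and 2 of Theorem 2 hold.*

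**Proof** Outside $\Gamma^*$, the series $\tilde r_\theta$ can be nonzero only on the pairwise distinct strings
$$\triangleright^i\#w,\qquad w\#\triangleright^j,\qquad \triangleright^i\#w\#\triangleright^j\qquad(w\in\Gamma^*,\ 1\le i,j\le d_1).$$
Its values there are $\gamma(M_w\beta)_i$, $\gamma(\alpha^TM_w)_j$ and $\gamma^2(M_w)_{ij}$. Each of them involves only one of the two automata. By Lemma 4, their absolute values do not depend on $\theta$. Apart from the factors $\gamma$, they are at most $2(z/\sigma)^{|w|/2}$. The sum of their squares is therefore at most
$$4L\,(2d_1\gamma^2+d_1^2\gamma^4)\le\delta L/25. \tag{3}$$
On these strings, set $\bar p=p_\theta$ and $\nu=0$.

On $\Gamma^\ell$, squaring (2) gives the decomposition with
$$Z\bar p(w)=(z/\sigma)^\ell\big(\phi(\ell)^2+\psi(\ell)/16\big),\qquad Z\nu(w)=(z/\sigma)^\ell\phi(\ell)\psi(\ell)/2 .$$
Lemma 3 gives the support of $\nu$ and the bound $\nu\le\frac45\bar p$. The involution $w\mapsto w'$ shows that the cross term sums to zero at every length. Hence $Z$ does not depend on $\theta$, and $\bar p$ is a distribution.

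Since $\phi\le2$, (3) gives $Z\le6L$. Since $z^{PB}\ge0.99$, one has $Z\ge z^{PB}L/4\ge L/5$, and
$$\mu\ge\frac1{4Z}\sum_{\ell\ge PB}z^\ell\psi(\ell)=\frac{L}{4Z}\,z^{PB}\frac{z^{P/2}}{1+z^{P/2}}\ge\frac1{50}.$$

The strings containing exactly $\ell$ letters of $\Gamma$ have probability $O(z^\ell/L)$, and they contain at most $2d_1+2$ other letters. The mean length is thus $O(L+d)=O(d^2/\delta)$.

Finally, (2) is negative only when $\phi(\ell)=0$, which requires $\ell<PB$. With (3), the negative strings have probability at most $(PB/16+\delta L/25)/Z\le\delta$. ■

### 5.2. Singular values

**Proposition 6** *The series $r_\theta$ has rank $d'$, and item 3 of Theorem 2 holds.*

**Proof** The Hankel matrix on $(U,V)$ is $Z^{-1/2}FF'$. The rows of $F$ are the vectors reached by the prefixes, and the columns of $F'$ are the vectors obtained by applying the suffixes to the terminal vector.

Let $e_q$ be the unit vector of the state $q$. The prefixes $\triangleright^i$, $\triangleright^i\#$, $\triangleright^i\#\#$ and $\triangleright\#\#\triangleright$ reach $\gamma e_{\iota_i}$, $\gamma e_i$, $\gamma e_{o_i}$ and $\gamma e_{o_0}$. The empty prefix reaches $\gamma e_{\iota_0}+\alpha$. The suffixes behave symmetrically. After reordering,
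$$F=\gamma\,\mathrm{Id}+e_{\iota_0}\alpha^T,\qquad F'=\gamma\,\mathrm{Id}+\beta e_{o_0}^T .$$
Both rank-one terms have square zero. Thus $F^{-1}=\gamma^{-1}\mathrm{Id}-\gamma^{-2}e_{\iota_0}\alpha^T$, and likewise for $F'$.

As $\|\alpha\|_2=\sqrt3$ and $\|\beta\|_2\le\sqrt d$, the two inverses have operator norms at most $3\gamma^{-2}$ and $2\sqrt d\,\gamma^{-2}$. The least singular value is at least
$$\frac{\gamma^4}{6\sqrt{dZ}}\ge c\,\delta^{5/2}d^{-7/2}.\qquad ■$$

The value of $r_\theta$ on $\triangleright^i\#x\#\triangleright^j$ is a positive multiple of $(M_x)_{ij}$. So the signs of $r_\theta$ on $U\Sigma V$ reveal $\theta$. The absolute values on this set, which are what the spectral algorithm estimates, are the same for all $\theta$.

## 6. Query Complexity

Let $\theta$ be uniformly random, and put $\kappa=(k/S)^{Jk/2}$.

**Lemma 7** *For every $g:\Sigma^*\to[-1,1]$,*
$$\mathbb E_\theta\Big(\sum_w\nu(w)g(w)\chi_\theta(w)\Big)^2\le\kappa .$$

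**Proof** Let $A(w)$ be the set of pairs (class, address) used an odd number of times in $\chi_\theta(w)$. Write $\theta^A=\prod_{(t,a)\in A}\theta_{t,a}$. Then $\chi_\theta(w)=\pm\theta^{A(w)}$, with a sign that does not depend on $\theta$. The monomials $\theta^A$ are orthonormal, so the expectation is at most
$$\sum_A\nu(\{w:A(w)=A\})^2\le\max_A\nu(\{w:A(w)=A\}).$$
The function $\nu$ is constant on each $\Gamma^\ell$ and has mass at most $1$. It is therefore enough to show that $\Pr[A(w)=A]\le\kappa$ when $w$ is uniform in $\Gamma^\ell$ and $\ell\ge PB/2$.

Such a string has at least $k$ complete blocks in each class. The blocks are independent, and the address of a complete block is uniform. With $\bar\theta_t=S^{-1}\sum_a\theta_{t,a}$, this gives
$$\Pr[A(w)=A]=\mathbb E_\theta\big[\theta^A\,\mathbb E_w\theta^{A(w)}\big]\le\prod_{t}\mathbb E\,|\bar\theta_t|^k .$$
Since $k$ is even, counting pairings gives $\mathbb E\,\bar\theta_t^{\,k}\le(k-1)!!\,S^{-k/2}\le(k/S)^{k/2}$. ■

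**Proof** [of Theorem 2] Only item 4 remains. We use the second-moment argument of Blum et al. (1994). Consider a learner with $K$ queries of tolerance $1/K$, and an oracle that answers $\mathbb E_{\bar p}\,g$ whenever this answer is valid.

Fix the coins of the learner and run it with the answers $\mathbb E_{\bar p}\,g$. Its queries and its output $\hat p$ then do not depend on $\theta$. By Lemma 7 and Markov's inequality, all these answers are valid for $p_\theta$, except with probability $K^3\kappa$.

Suppose that $\hat p$ is within $\epsilon_0$ of some member $p_{\theta^*}$ of the family, and fix one. If $\hat p$ is also within $\epsilon_0$ of $p_\theta$, then
$$\mu-\sum_w\nu(w)\chi_{\theta^*}(w)\chi_\theta(w)=\|p_\theta-p_{\theta^*}\|_1\le2\epsilon_0 ,$$
so the sum is at least $1/100$. By Lemma 7 with $g=\chi_{\theta^*}$, this has probability at most $10^4\kappa$.

Averaging over the coins, a successful learner satisfies $(K^3+10^4)\kappa\ge2/3$. By (1),
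$$\log(1/\kappa)=\tfrac12Jk\log(S/k)\ge c\,d^{3/2}\min(d,s)^{1/2}\log(2+s/d).\qquad ■$$

## 7. Running Time

In the problem of learning parity with noise (LPN) in dimension $N$, one receives independent pairs $(v,y)$ with $v$ uniform in $\mathbb F_2^N$. One must decide whether $y$ is a uniform sign, or is equal to $(-1)^{\xi\cdot v}$ flipped with probability $1/10$, for a hidden vector $\xi$.

**Theorem 8** *Suppose that an algorithm, given i.i.d. strings from any member of the family of Theorem 2, outputs in time $T$ and with probability at least $2/3$ a WA within $\ell_1$ distance $\epsilon_0$ of the target. Then LPN in some dimension*
$$N\ge c\,d^{3/2}\min(d,s)^{1/2}/\log d$$
*can be decided with constant advantage in time polynomial in $T,d,s$ and $1/\delta$.*

**Proof** Let $R=\lfloor k/(4\ln d)\rfloor$ and $N=JR\le d^2$. Choose $R$ disjoint groups of $\lfloor S/(2R)\rfloor$ addresses. Each group is a fraction $\rho\in[1/(4R),1/(2R)]$ of all addresses. For $\xi\in\mathbb F_2^{J\times R}$, let $\theta_{t,a}=(-1)^{\xi_{t,i}}$ on group $i$, and $\theta_{t,a}=1$ outside the groups. Then
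$$\chi_\theta(w)=\chi_{\mathbf 1}(w)(-1)^{\xi\cdot v(w)},$$
where $\mathbf 1$ is the all-ones table and $v(w)$ counts modulo $2$ the uses of each group in each class.

*Labelled strings.* Fix $\ell\ge PB/2$, and draw uniformly the letters of $w\in\Gamma^\ell$ after position $kP$. Let $\pi$ be the law of $v(w)$ when the first $kP$ letters are uniform. Its Fourier coefficient at $\zeta$ has absolute value
$$\prod_t(1-2\rho|\zeta_t|)^k\le e^{-k|\zeta|/(2R)}\le d^{-2|\zeta|},$$
where $|\cdot|$ is the Hamming weight. Hence $2^N\pi(v)\le(1+d^{-2})^N\le3$.

Draw LPN pairs, accepting each with probability $2^N\pi(v)/3$, until one is accepted. Then draw the first $kP$ letters uniformly subject to $v(w)=v$. Both steps take polynomial time by dynamic programming, because in each class the Hamming distance to the desired vector is a Markov chain on $\{0,\dots,R\}$. Multiply the label by $\chi_{\mathbf 1}(w)$. In the parity case, one obtains a uniform $w\in\Gamma^\ell$ and a sign $y$ with $\mathbb E[y\mid w]=\frac45\chi_\theta(w)$.

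*Strings from $p_\theta$.* Draw a string from the known distribution $p_{\mathbf 1}$, letter by letter. If $\nu$ vanishes on it, output it. Otherwise produce a labelled string $(w,y)$ of the same length. Add noise to $y$ to lower its bias from $4/5$ to $\nu(w)/\bar p(w)$, which depends only on the length. Output $w$ if $y=1$, and $w'$ otherwise. By Proposition 5, the output has law $p_\theta$.

*Decision.* Run the learner for $T$ steps on such strings, and let $\hat p$ be its output. Predict $\chi_\theta(w)$ by the sign of $\hat p(w)-\hat p(w')$. Since $p_\theta(w)-p_\theta(w')=2\nu(w)\chi_\theta(w)$, the errors and ties have $\nu$-mass at most $\|\hat p-p_\theta\|_1$.

Test this prediction on fresh labelled strings with law $\nu/\mu$. If the learner succeeded, it agrees with the label with probability at least $1-1/10-\epsilon_0/\mu\ge0.85$. If the labels are uniform, it agrees with probability $1/2$. A constant number of tests separates the two cases. The real probabilities used above can be rounded to polynomially many bits with a negligible effect. ■

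For $s=d$, fixed $\delta$ and fixed $0<\eta<1$, a learner running in time $2^{d^{2-\eta}}$ would thus decide LPN in time $2^{N^{1-\eta/2+o(1)}}$. The algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$.

## 8. Upper Bounds

**Theorem 9** *Let $s\ge2$, $n\ge1$ and $0<\epsilon\le1$. Then $\mathrm{SQ}_\epsilon$ is at most $(dsn/\epsilon)^{Cd}$ for $\mathcal W(d,s,n)$ and for $\mathcal Q_+(d,s,n)$, and at most $(dsn/\epsilon)^{Cd^2}$ for $\mathcal Q(d,s,n)$.*

The proof bounds a series by its values on short strings. For one letter, such inequalities go back to Turán (1984). We use a diagonal rescaling between two norms, in the spirit of Bochi (2003) and Morris (2016).

Fix $q\in\{1,2\}$ and write $[u_x]=(\sum_{x\in\Sigma}u_x^q)^{1/q}$. Let $(T_x)$ be linear maps on a real space of dimension $D$. A norm $N$ has *growth* $\Lambda$ if $[N(T_xg)]\le\Lambda N(g)$ for all $g$.

**Lemma 10** *Suppose that $N_0$ has growth $1$ and $N_1$ has growth $\Lambda\ge1$. For $\ell\ge1$ and $G=4\Lambda D^2\ell$,*
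$$\Big(\sum_{|w|=\ell}N_1(T_wg)^q\Big)^{1/q}\le G^{2D}N_1(g).$$

**Proof** By John's theorem, every norm in dimension $D$ is within a factor $\sqrt D$ of a Euclidean norm. Diagonalizing two Euclidean norms together, one obtains coordinates and weights $0<\omega_1\le\dots\le\omega_D$ with
$$|g|\le N_1(g)\le\sqrt D|g|,\qquad|\omega g|\le N_0(g)\le\sqrt D|\omega g| .$$
Here $|\cdot|$ is the Euclidean norm and $\omega g=(\omega_ig_i)_i$. Therefore
$$[\,|T_xg|\,]\le\Lambda\sqrt D|g|,\qquad[\,|\omega T_xg|\,]\le\sqrt D|\omega g|. \tag{4}$$

Split the coordinates into consecutive groups by cutting wherever $\omega_{i+1}>G^2\omega_i$. Let $E_j$ be the span of group $j$, and $\Pi_j$ the coordinate projection on it. On group $j$, put $\omega'_i=\tau_j\omega_i$, with the $\tau_j$ chosen so that $\omega_1'=1$ and $\omega'_{i+1}=G\omega'_i$ at each cut. Then $\tau_{j+1}<\tau_j/G$ and $1\le\omega'_i\le G^{2D-2}$. Define
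$$Q_j(g)=\min_{u\in E_{>j}}N_0(g+u)\quad(g\in E_j),\qquad N(g)=\Big(\sum_j\tau_j^qQ_j(\Pi_jg)^q\Big)^{1/q}.$$
One has $|\omega g|\le Q_j(g)\le\sqrt D|\omega g|$ on $E_j$, and hence $|\omega'g|\le N(g)\le D|\omega'g|$. We bound the growth of $N$.

*Off-diagonal blocks.* Let $g\in E_j$. Apply the first inequality of (4) to the groups below $j$, and the second to the groups above $j$. In both cases the rescaling gains a factor $G$, so
$$[\,|\omega'(\mathrm{Id}-\Pi_j)T_xg|\,]\le2\Lambda\sqrt D\,G^{-1}|\omega'g| .$$
Summing over $j$, the off-diagonal parts of the $T_x$ have growth at most $2\Lambda D^2/G$ for $N$.

*Diagonal blocks.* Let $u$ attain the minimum in $Q_j(g)$. Then
$$Q_j(\Pi_jT_xg)\le N_0(T_x(g+u))+N_0(\Pi_{<j}T_x(g+u))+N_0(\Pi_jT_xu).$$
After applying $[\cdot]$, the first term is at most $Q_j(g)$. Each of the other two crosses a cut downwards. By (4) and $|\omega u|\le|\omega(g+u)|\le Q_j(g)$, each is at most $\Lambda DG^{-2}Q_j(g)$.

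So $N$ has growth at most $1+4\Lambda D^2/G=1+1/\ell$. As $N_1\le\sqrt D\,N$ and $N\le DG^{2D-2}N_1$, the left side of the lemma is at most $eD^{3/2}G^{2D-2}N_1(g)\le G^{2D}N_1(g)$. ■

**Lemma 11** *Let $f\in\ell_q(\Sigma^*)$ have rank at most $D$. Let $f_\ell$ and $f_{<4D}$ be its $\ell_q$ norms on the strings of length $\ell$ and of length less than $4D$. For $\ell\ge1$,*
$$f_\ell\le2\,(800D^5\ell)^{2D}f_{<4D}.$$

**Proof** On the residual space of $f$, take $T_x=\dot x$. The $\ell_q$ norm has growth $1$. For $\eta=1/(200D^3)$, the norm $N_1(g)=(\sum_w\eta^{q|w|}|g(w)|^q)^{1/q}$ has growth $1/\eta$. Since $|f(w)|\le N_1(\dot wf)$, Lemma 10 gives
$$f_\ell\le(4D^2\ell/\eta)^{2D}N_1(f).$$
For $\ell\ge4D$, one has $(\ell/(4D))^{2D}\le e^{\ell/2}$, and so
$$\eta^\ell f_\ell\le(16eD^3\eta)^{\ell/2}N_1(f)\le2^{-\ell}N_1(f).$$
These lengths contribute at most $N_1(f)/8$ to $N_1(f)$. Thus $N_1(f)\le2f_{<4D}$. ■

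**Proof** [of Theorem 9] Query the probability of every string of length less than $8d$ with tolerance $\tau$. Output any member $\hat p$ of the class that is consistent with the answers. By Markov's inequality, the strings longer than $4n/\epsilon$ contribute at most $\epsilon/2$ to $\|p-\hat p\|_1$.

For $\mathcal W$, apply Lemma 11 to $f=p-\hat p$, with $q=1$ and $D=2d$. For $\mathcal Q_+$, apply it to $f=\sqrt p-\sqrt{\hat p}$, with $q=2$ and $D=2d$. In this case $f^2\le|p-\hat p|$ pointwise, and $\sum|p-\hat p|\le2(\sum f^2)^{1/2}$ on any set of strings.

In both cases $f_{<4D}^{\,q}\le2\tau s^{8d}$. For $\tau=(dsn/\epsilon)^{-Cd}$, the strings of length at most $4n/\epsilon$ then contribute at most $\epsilon/2$. The bound for $\mathcal Q$ follows from $\mathcal Q(d,s,n)\subseteq\mathcal W(d^2,s,n)$. ■

Theorem 2 with $\delta=1$ and Theorem 9 give the following.

**Corollary 12** *Fix $\eta>0$. If $s\ge d^{1+\eta}$ and $Cd^2\le n\le s^{O(1)}$, then $\mathrm{SQ}_{\epsilon_0}(\mathcal Q(d,s,n))=s^{\Theta(d^2)}$ as $d\to\infty$, while $\mathrm{SQ}_{\epsilon_0}(\mathcal Q_+(d,s,n))=s^{O(d)}$.*

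## 9. Conclusion and Further Work

No statistical query method estimates signed QWAs at a cost polynomial in the number of states, the alphabet size, the mean length and the inverse of the least singular value of the root's Hankel matrix. In the range of Corollary 12, treating the target as an arbitrary WA with $d^2$ states is optimal up to a constant in the exponent.

For a fixed alphabet of at least four letters, we leave a gap between $\exp(\Omega(d^{3/2}))$ and $\exp(O(d^2\log d))$. In our construction, the states spent on reading an address are not available for the clock, and this produces the exponent $3/2$. We do not know whether all QWAs are subject to the same trade-off.
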